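\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black,urlcolor=blue!55!black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}

\title{Hypothesis Selection under Adaptive Corruption:\\ Optimal Constants and a Cube-Root Rate}
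\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample is drawn from one of $n$ known distributions, and an adversary corrupts an $\eta$ fraction of it. The minimum
distance estimate recovers the source within $2\eta+\epsilon$ in total variation. Recent improper learners reach the optimal
error $\eta+\epsilon$ with $O(\log(n/\delta)/\epsilon^2)$ samples and failure probability $\delta$, provided that the adversary cannot see the sample. We show that
against an adversary who can see it, the sample complexity is
\[
  \Theta\Bigl(\frac{\log(n/\delta)}{\epsilon^2}+\frac{\eta\log n}{\epsilon^3}\Bigr)
\]
once $n\ge(\eta/\epsilon)^6$. So adaptivity slows the minimax rate from $m^{-1/2}$ to $m^{-1/3}$ in the sample size $m$. The lower
bound uses product distributions with one biased coordinate, and a polynomial gap appears even for Gaussians. The
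upper bound is agnostic, with the optimal factor $2$, and replaces a bound linear in $n$ by a logarithmic one. Its
algorithm needs only samples and pointwise comparisons of the candidates, and its running time is nearly linear in $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hypothesis selection is one of the main tools of robust estimation. There is a known class $\Q=\{q_1,\dots,q_n\}$ of
distributions on a domain $\X$, an unknown distribution $p$, and a corruption level $\eta\ge0$. An \emph{oblivious} adversary
picks a distribution $p'$ with $\TV(p,p')\le\eta$, and the learner receives $m$ independent samples from $p'$. An
\emph{adaptive} adversary looks at a clean sample $X\sim p^m$ and replaces at most $\eta m$ of its points as it likes. The
learner then receives the result $Y$. The second model, also called strong contamination, is the standard one in
algorithmic robust statistics~\cite{DK23}. In both, the learner should find a distribution $\mu$ with
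\begin{equation}\label{eq:hs}
  \TV(p,\mu)\;\le\;\alpha\cdot\OPT+\beta\cdot\eta+\epsilon,\qquad \OPT=\min_{i\in[n]}\TV(p,q_i),
\end{equation}
except with probability $\delta$, and $m$ should not depend on $\X$. The best constants one can hope for are $\alpha=2$
(see~\cite{BKM19}) and $\beta=1$, because two candidates at distance $2\eta$ can both be corrupted to their midpoint.
We ask how many samples these constants cost against an adaptive adversary.

\paragraph{Prior work.} Yatracos's minimum distance estimate~\cite{Yat85,DL01} has $(\alpha,\beta)=(3,2)$ with
$O(\log(n/\delta)/\epsilon^2)$ samples. It reads the data only through the frequencies of the Scheff\'e sets $\{q_i>q_j\}$.
Corruption moves each frequency by at most $\eta$, so for this estimate it does not matter which adversary acts.

Bousquet, Kane and Moran~\cite{BKM19} obtained the factor $2$ by finding a distribution $\mu$ with
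\begin{equation}\label{eq:dom}
  \TV(\mu,q_i)\;\le\;\TV(p,q_i)+\epsilon\qquad(i=1,\dots,n).
\end{equation}
Applied to samples from $p'$, this guarantee gives $(\alpha,\beta)=(2,1)$ against an oblivious adversary. Bousquet,
Braverman, Efremenko, Kol and Moran~\cite{BBEKM21} brought its sample complexity close to optimal. Kale, Shaeiri and
Talwar~\cite{KST26}, and independently Aamand, Aliakbarpour, Chen, Silwal, Stevens and Zou~\cite{AACSSZ26}, then
achieved~\eqref{eq:dom} with $O(\log(n/\delta)/\epsilon^2)$ samples in time nearly linear in $n$. So on independent samples the optimal
constants come at no extra cost.

The last two algorithms choose a new test in every round and evaluate it on a fresh sample. Their analyses need that
sample to be independent of the test. An adaptive adversary destroys this independence, since it can make early points
depend on late ones. The static algorithm of~\cite{BKM19} uses a fixed family of tests, so it does tolerate adaptive
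corruption. But it takes $O((n+\log(1/\delta))/\epsilon^2)$ samples. We know of no earlier bound for $(\alpha,\beta)=(2,1)$ in the adaptive
model that is independent of $\X$ and polylogarithmic in $n$.

\paragraph{The power of adaptivity.} Blanc, Lange, Malik and Tan~\cite{BLMT22} and Blanc and Valiant~\cite{BV25} turn learners
that resist oblivious adversaries into learners that resist adaptive ones. The overhead is polynomial in $\log|\X|$ and the
sample size, or in the number of statistical queries. Separations are known for Gaussian mean testing~\cite{CHLLN23}
and for learning a specially built infinite class under additive corruption~\cite{LBK25}. For Boolean concepts under a
known input distribution, Blanc~\cite{Bla26} shows that randomized hypotheses lower the error under adaptive corruption from $2\eta$ to
$\eta$.

\paragraph{The oracle model.} We access the candidates as in~\cite{KST26}:
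\begin{itemize}[topsep=2pt,itemsep=1pt]
\item[(S)] \textbf{sampling:} draw a point from $q_i$;
\item[(C)] \textbf{comparison:} decide whether $q_i(x)>q_j(x)$.
\end{itemize}
The output is a sampler for $\mu$ that uses these two oracles. The adversary knows $p$, $\Q$ and the algorithm, but not the
algorithm's coins. The domain is countable, except in the Gaussian example. The proof of Theorem~\ref{thm:upper} also works for densities,
with integrals in place of sums. Inside asymptotic notation, $\log x$ means $\max\{1,\ln x\}$.

\subsection{Our results}\label{sec:results}

Our first result is a version of~\eqref{eq:dom} that survives adaptive corruption.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $0<\epsilon\le\kappa\le1$ and $\delta\in(0,1)$. There is an algorithm, which does not need to know $\eta$, with the following
guarantee. If
\[
  m\;\ge\;C\,\frac{\kappa^{-1}\log n+\log(1/\delta)}{\epsilon^2}
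\]
for a universal constant $C$, then for every $p$ and every adaptive adversary, with probability at least $1-\delta$,
\[
  \TV(\mu,q_i)\;\le\;(1+\kappa)\bigl(\TV(p,q_i)+\eta\bigr)+\epsilon\qquad(i=1,\dots,n).
\]
In particular $\TV(p,\mu)\le(2+\kappa)\OPT+(1+\kappa)\eta+\epsilon$. The expected number of oracle calls is
$O((n\kappa^{-2}+\kappa^{-3})\,\epsilon^{-2}\log\frac n\delta)$.
\end{theorem}

For constant $\kappa$, the sample and oracle costs have the same order as the best ones known for clean data~\cite{AACSSZ26}. For
$\kappa=\epsilon$, we get error $2\,\OPT+\eta+2\epsilon$ from $O(\epsilon^{-3}\log n+\epsilon^{-2}\log\frac1\delta)$ samples. Our second result says that the
factor $1/\kappa$ cannot be avoided, even when $\OPT=0$.

Call a learner \emph{$(\eta,\epsilon,\delta)$-robust} for $\Q$ if, for every $p\in\Q$ and every adaptive adversary, it achieves
$\TV(p,\mu)\le\eta+\epsilon$ with probability at least $1-\delta$. Let $m^\ast(n,\eta,\epsilon,\delta)$ be the least sample size at which every class of
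$n$ distributions has such a learner. There is no limit on its running time.

\begin{theorem}[The price of adaptivity]\label{thm:tight}
There is a constant $c_0>0$ such that for all $\epsilon,\delta\in(0,c_0]$, $\eta\in[0,\frac18]$ and $n\ge\max\{2,(\eta/\epsilon)^6\}$,
\[
  m^\ast(n,\eta,\epsilon,\delta)\;=\;\Theta\Bigl(\frac{\log(n/\delta)}{\epsilon^2}+\frac{\eta\log n}{\epsilon^3}\Bigr).
\]
\end{theorem}

Against an oblivious adversary the first term suffices~\cite{KST26,AACSSZ26}. So for large classes and constant $\delta$,
adaptivity raises the error in excess of $\eta$ from order $\sqrt{\log n/m}$ to order
\[
  \sqrt{\frac{\log n}m}+\Bigl(\frac{\eta\log n}m\Bigr)^{1/3}.
\]
Taking $\eta=\epsilon/(8\kappa)$ shows that the sample bound of Theorem~\ref{thm:upper} is tight for every $\kappa$, when $n\ge\max\{2,\kappa^{-6}\}$ and $\epsilon,\delta$ are small.

\paragraph{The hard instances.} In the lower bound a point consists of $n$ independent letters from $\{-1,0,1\}$, and $q_i$ biases the
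$i$th letter. The gap is also present in the Gaussian location model. For the candidates $\mathcal N(ae_i,\mathrm{Id})$ with a suitable $a$,
a robust learner needs $\Omega(\epsilon^{-5/2}\log n)$ samples (Proposition~\ref{prop:gauss}).

\paragraph{Comparison with~\cite{BKM19,KST26}.} One may hope to reach the bound of~\cite{KST26} by the static method
of~\cite{BKM19}, that is, by uniform convergence over a well chosen family of tests. This is impossible. Every family that
yields~\eqref{eq:dom} in this way needs $\Omega(\epsilon^{-3}\log n)$ samples in the worst case, even on clean data (Corollary~\ref{cor:static}).

\paragraph{Other classes and distances.} The error bound of Theorem~\ref{thm:upper} extends to infinite classes whose Scheff\'e sets have VC
dimension $d$, with $d\log\frac1\epsilon$ in place of $\log n$ (Corollary~\ref{cor:vc}). It does not extend to every distance covered by the ideal algorithm
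of~\cite[\S2.2]{KST26}. For the Wasserstein distance, adaptivity can raise the cost of any constant $\beta<2$ from $O(\log n)$ to
$\Omega(n)$ (Proposition~\ref{prop:wass}).

\paragraph{What remains open.} Some lower limit on $n$ is needed in Theorem~\ref{thm:tight}, by the $O(n/\epsilon^2)$ bound of~\cite{BKM19}.
We do not determine $m^\ast$ for small $n$. When $\OPT\gg\eta$, we do not know whether the term $\kappa\cdot\OPT$ in
Theorem~\ref{thm:upper} can be dropped at the same cost.

\subsection{Our techniques}\label{sec:techniques}

\paragraph{The starting point.} From~\cite{KST26} we take the relaxation to unnormalized functions, multiplicative weights
(MWU) with a mass expert and scaled gains, smoothed quantiles, and the race. For $v\ge0$ we write $|v|=\sum_xv(x)$,
$v(A)=\sum_{x\in A}v(x)$, $v(f)=\sum_xv(x)f(x)$ and
\[
  \TV(v,q)\;=\;\sum_x\bigl(q(x)-v(x)\bigr)_+ .
\]
This is convex in $v$, and it is the total variation distance when $v$ is a distribution.

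\paragraph{Committees.} The adversary can steer the weights, so every test that might arise must be accurate on the
clean sample. We limit the supply of tests by drawing a committee of $K=\Theta(\kappa^{-2})$ candidates from the weights. The test for
$q_i$ asks whether $q_i(x)$ beats a given number of members. A union bound over the $n^K$ committees would cost
$\kappa^{-2}\epsilon^{-2}\log n$ samples.

\paragraph{Chaining with a penalty.} To save a factor $1/\kappa$ we compare each test with the tests of nested subcommittees, and
charge $q_i$ for the mass on which they disagree. Subsampling a weighted vote is familiar from margin
bounds~\cite{SFBL98}, and the nesting is Dudley's chaining. For one candidate the penalty can be large. But MWU only needs
it to be small for a candidate drawn from the weights. Such a candidate is exchangeable with the committee, so a
subcommittee of size $k$ misjudges it with probability $O(1/\sqrt k)$. This turns $K\log n$ into $\sqrt K\log n$.

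\paragraph{The lower bound.} The adversary hides the biased coordinate $i$ in a set $S$ of $k$ coordinates, by correlating the
sample with the majority vote of $S$. On points with $x_i\ne0$, the bias of $q_i$ does part of this work. On points with
$x_i=0$ it does none, and an oblivious adversary has to pay for them. An adaptive adversary first looks at these points. It
then picks a set $S$ whose majority is already correlated with them by chance.

\paragraph{Organization.} Section~\ref{sec:framework} gives the algorithm and reduces Theorem~\ref{thm:upper} to two propositions.
Section~\ref{sec:gain} bounds the weighted gain, and Section~\ref{sec:scores} analyzes the clean sample.
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:cost} counts oracle calls.

\section{The framework}\label{sec:framework}

The algorithm is driven by a \emph{score} $\sigma_i\ge0$ for each candidate, which is a function of the data. In this section and the next,
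the data $Y\in\X^m$ are fixed and arbitrary, and $P_Y$ is their empirical distribution. We show that the
output lies within about $(1+\kappa)\sigma_i$ of each $q_i$. Throughout, $\xi=\epsilon/17$, $W=2^L$ is the least power of two with
$W\ge16/\kappa$, and
\[
  K=W^2=4^L,\qquad N=K+1 .
\]

\subsection{MWU with scaled gains}\label{sec:mwu}

The constraints are $f_0(v)=|v|-1$ and $f_i(v)=\TV(v,q_i)-(1+\kappa)\sigma_i$ for $i\in[n]$. Put
\[
  \Lambda=\ln\frac{2(n+1)}\delta,\qquad T=\Bigl\lceil\frac{400\Lambda}{\xi^2}\Bigr\rceil,\qquad \zeta=\frac14\sqrt{\frac{\ln(n+1)}T}.
\]
In round $t$, the probability vector $w_t$ on $\{0,\dots,n\}$ has $w_{t,i}\propto\exp(\zeta\sum_{t'<t}\hat g_{t',i})$, where the $\hat g_{t'}$ are the earlier gains. It
determines an iterate $v_t\ge0$ of finite mass, and $\lambda_t=1/(1+|v_t|)$. The next lemma is~\cite[Theorem~1]{KST26} with
different offsets and constants.

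\begin{lemma}[MWU with scaled gains]\label{lem:mwu}
Suppose that in every round $\hat g_t\in[-4,4]^{n+1}$ and
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item[(S1)] $\Ex[\langle w_t,\hat g_t\rangle\mid\text{past}]\le\xi$;
\item[(S2)] $\Ex[\hat g_{t,i}\mid\text{past}]\ge\lambda_tf_i(v_t)$ for $i=0,\dots,n$.
\end{enumerate}
Then with probability at least $1-\delta/2$ we have $\sum_t\lambda_t\ge T/3$, and $\bar v=\sum_t\lambda_tv_t/\sum_t\lambda_t$ has $f_i(\bar v)\le6\xi$ for
$i=0,\dots,n$.
\end{lemma}

\begin{proof}
The regret bound of MWU~\cite{AHK12} gives $\sum_t(\hat g_{t,i}-\langle w_t,\hat g_t\rangle)\le8\sqrt{T\Lambda}$ for each $i$. The summands lie
in $[-8,8]$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$, replacing them by their conditional means increases each of these sums by at most
$8\sqrt{2T\Lambda}$. Then (S1) and (S2) give
\[
  \sum_t\lambda_tf_i(v_t)\;\le\;\xi T+20\sqrt{T\Lambda}\;\le\;2\xi T .
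\]
Since $\lambda_tf_0(v_t)=1-2\lambda_t$, the case $i=0$ yields $\sum_t\lambda_t\ge(\frac12-\xi)T\ge T/3$. Now divide by $\sum_t\lambda_t$ and use
convexity.
\end{proof}

\subsection{Committees and scores}\label{sec:committee}

A \emph{committee} consists of indices $I_1,\dots,I_K\in[n]$, which occupy seats $1,\dots,K$, and distinct tags
$U_0,\dots,U_K\in[0,1]$. To test candidate $i$ we put it in seat $0$, so $I_0=i$. At a point $x$ we order the seats
lexicographically by $(q_{I_l}(x),U_l)$. One call to (C) decides which of two seats is lower.

For a \emph{rank} $\ell\in[K]$, let $Q_\ell(x)$ be the $\ell$th smallest of $q_{I_1}(x),\dots,q_{I_K}(x)$. For $0\le j\le L$, let $c_i^j(x)$ be the
number of seats among $1,\dots,4^j$ that are below seat $0$. The \emph{test} for $i$ and its coarse versions are
\[
  A_{i,\ell}=A^L_{i,\ell}=\{x:c_i^L(x)\ge\ell\},\qquad
  A^j_{i,\ell}=\Bigl\{x:\frac{c_i^j(x)}{4^j}\ge\frac{\ell-1}K-2^{-j}\Bigr\}\quad(0\le j<L).
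\]
Note that $A^0_{i,\ell}=\X$. We have $q_i\ge Q_\ell$ on $A_{i,\ell}$ and $q_i\le Q_\ell$ off it, so
\begin{equation}\label{eq:witness}
  \TV(Q_\ell,q_i)\;=\;q_i(A_{i,\ell})-Q_\ell(A_{i,\ell}).
\end{equation}

\begin{definition}[Penalty and score]\label{def:score}
The penalty is the function
\[
  \pen_{i,\ell}=\sum_{j=1}^L\gamma_j\,\one\bigl[A^j_{i,\ell}\,\triangle\,A^{j-1}_{i,\ell}\bigr],\qquad
  \gamma_j=\frac\xi{128}\,2^j\max\bigl\{2^{-j/2},2^{-(L-j)/2}\bigr\}.
\]
The score $\sigma_i=\sigma_i(Y)$ is the supremum of
$\bigl(q_i(A_{i,\ell})-P_Y(A_{i,\ell})-q_i(\pen_{i,\ell})\bigr)_+$
over all committees and ranks.
\end{definition}

Since $W<32/\kappa\le32/\epsilon$, the coefficients satisfy
\begin{equation}\label{eq:gamma}
  \sum_j\gamma_j\le\frac{2W\xi}{128}\le1,\qquad \sum_j2^{-j}\gamma_j\le\frac{6\xi}{128}.
\end{equation}
The algorithm never computes the scores. The data enter a score only through the frequency of one set. So if $Y$ differs
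from $X$ in at most $\eta m$ places, then
\begin{equation}\label{eq:lip}
  \sigma_i(Y)\;\le\;\sigma_i(X)+\eta .
\end{equation}
This is all that the upper bound uses about the adversary.

\subsection{The race}\label{sec:race}

Fix weights $w$ with $w_0<\frac12$. Put $D=1-w_0$, $\bar w_i=w_i/D$ for $i\in[n]$, and $s^\ast=1-w_0/D\in(0,1)$. A \emph{random committee}
has independent indices from $\bar w$ and independent uniform tags.

\paragraph{The window.} We use the $W$ ranks $a+1,\dots,a+W$, where
\[
  a=\max\{W,\lfloor s^\ast N\rfloor\}\ \text{ if }s^\ast\le\tfrac12,\qquad a=\min\{K-2W,\lfloor s^\ast N\rfloor-W\}\ \text{ if }s^\ast>\tfrac12 .
\]
Since $W\ge16$, we have $W\le a\le K-2W$. Write $s_\ell=\ell/N$. Every rank in the window satisfies
\begin{equation}\label{eq:window}
  0\le s_\ell-s^\ast\le\frac2W\ \text{ if }s^\ast\le\tfrac12,\qquad 0\le s^\ast-s_\ell\le\frac2W\ \text{ if }s^\ast>\tfrac12 .
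\end{equation}
So the window extends from $s^\ast$ towards the median. This will make the smoothing bias multiplicative. The iterate is
$v=\Ex Q_\ell$, for a random committee and a uniform rank $\ell$ in the window, and $\lambda=1/(1+|v|)$.

\begin{definition}[The race]\label{def:race}
Run independent trials until one of them stops. Each trial is of one of two kinds, with equal probability.
\begin{itemize}[topsep=2pt,itemsep=1pt]
\item A \emph{proposal} draws a random committee, a uniform seat $l\in[K]$ and a point $Z\sim q_{I_l}$. Let $\ell$ be the position of seat $l$ from the bottom among seats
$1,\dots,K$ at $Z$. If $\ell$ is in the window, stop with the outcome $\mathrm V$.
\item A \emph{data trial} stops with the outcome $\mathrm P$ with probability $1/W$.
\end{itemize}
On $\mathrm V$, output $\hat g_0=1$ and $\hat g_i=-\one[Z\in A_{i,\ell}]$. On $\mathrm P$, independently draw a random committee, a uniform rank $\ell$ in the
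window, a point $Z_0\sim P_Y$, and $Z_i\sim q_i$ for each $i\in[n]$. Output $\hat g_0=-1$ and
\[
  \hat g_i=(1+\kappa)\bigl(\one[Z_0\in A_{i,\ell}]+\pen_{i,\ell}(Z_i)\bigr)-\kappa\,\one[Z_i\in A_{i,\ell}].
\]
\end{definition}

\begin{lemma}[Law of the race]\label{lem:race}
The gains lie in $[-1,4]$, and $\Pr[\mathrm V,Z=x]=\lambda v(x)$. The expected number of proposals is at most $W$. Moreover
$\Ex\hat g_0=\lambda(|v|-1)$, and for $i\in[n]$,
\begin{equation}\label{eq:gain}
  \Ex\hat g_i\;=\;\lambda\,\Ex\Bigl[q_i(A_{i,\ell})-Q_\ell(A_{i,\ell})-(1+\kappa)\bigl(q_i(A_{i,\ell})-P_Y(A_{i,\ell})-q_i(\pen_{i,\ell})\bigr)\Bigr].
\end{equation}
On the right, the committee is random and $\ell$ is uniform in the window. In particular (S2) holds.
\end{lemma}

\begin{proof}
The range follows from~\eqref{eq:gamma}. Given the committee, exactly one seat has position $\ell$ at $x$, so a proposal produces the
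pair $(x,\ell)$ with probability $Q_\ell(x)/K$. Hence it stops with probability $W|v|/K=|v|/W$, and a trial stops with
probability $(1+|v|)/(2W)$. The expected number of proposals is $\lambda W$, by Wald's identity.

The last trial is distributed as one trial conditioned on stopping. So $\Pr[\mathrm P]=\lambda$, and
$\Ex[H\,\one[\mathrm V]]=\lambda\,\Ex\sum_xQ_\ell(x)H$ for every bounded function $H$ of the committee, the rank and the point. This gives the
law of $Z$ and the means of the gains. Finally, \eqref{eq:witness} and Jensen's inequality show that~\eqref{eq:gain} is at least
$\lambda(\TV(v,q_i)-(1+\kappa)\sigma_i)$.
\end{proof}

\begin{proposition}[The weighted gain]\label{prop:gain}
The race satisfies $\Ex\langle w,\hat g\rangle\le\xi$, which is (S1).
\end{proposition}

We prove this in Section~\ref{sec:gain}.

\subsection{The algorithm}\label{sec:algo}

The algorithm runs $T$ rounds of MWU and stores their weights. If $w_0<\frac12$, it takes the gains from the race. If
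$w_0\ge\frac12$, the round is \emph{degenerate}: the iterate is $0$, and the gains are $\hat g_0=-1$ and $\hat g_i=1$ for $i\in[n]$. Such a
round has weighted gain $1-2w_0\le0$, and it satisfies (S2) because $\sigma_i\ge0$.

\paragraph{The output.} The sampler makes up to $R=\lceil3\ln(1/\xi)\rceil$ attempts. An attempt picks a uniform round and reruns
its race, without computing gains. On $\mathrm V$ the sampler returns $Z$. On $\mathrm P$, or if the round is degenerate, the attempt fails. After
$R$ failures the sampler returns a draw from $q_1$. Let $\mu$ be its law.

\begin{theorem}[Master theorem]\label{thm:master}
For every $Y\in\X^m$, with probability at least $1-\delta/2$ over the coins of the algorithm,
$\TV(\mu,q_i)\le(1+\kappa)\sigma_i(Y)+13\xi$ for all $i$.
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:mwu}, and put $z=|\bar v|\le1+6\xi$. We have
\[
  \TV(\mu,q_i)\;\le\;\TV(\bar v,q_i)+\sum_x\bigl(\bar v(x)-\mu(x)\bigr)_+ ,
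\]
so it is enough to bound the last sum by $7\xi$. We may assume $z>0$. An attempt returns $x$ with probability
$\bar v(x)\sum_t\lambda_t/T$. So it succeeds with probability at least $z/3$, and then its output has law $\bar v/z$. Thus
$\mu\ge(1-e^{-Rz/3})\bar v/z$, and the sum is at most $(z-1+e^{-Rz/3})_+$. This is a convex function of $z$. It vanishes at $0$
and is at most $7\xi$ at $1+6\xi$.
\end{proof}

\begin{proposition}[Scores of a clean sample]\label{prop:scores}
Let $X\sim p^m$ with $m\ge900\,\xi^{-2}(W\ln(6n)+\ln(4/\delta))$. With probability at least $1-\delta/2$,
$\sigma_i(X)\le\TV(p,q_i)+2\xi$ for all $i$.
\end{proposition}

We prove this in Section~\ref{sec:scores}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Proposition~\ref{prop:scores} and~\eqref{eq:lip} give $\sigma_i(Y)\le\TV(p,q_i)+\eta+2\xi$. Insert this in Theorem~\ref{thm:master}, and use
$2(1+\kappa)\xi+13\xi\le\epsilon$. Section~\ref{sec:cost} counts the oracle calls.
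\end{proof}

\section{The weighted gain}\label{sec:gain}

To average the gains against $\bar w$, we put a random candidate $I\sim\bar w$ in seat $0$ of a random committee. The $N$ seats
then play symmetric roles. In this section the rank $\ell$ is fixed inside each expectation.

\paragraph{Exchangeability.} Fix $x$, and let $V_0(x)\le\dots\le V_K(x)$ be the values of the $N$ seats in order. The pairs
$(q_{I_l}(x),U_l)$ are i.i.d.\ and almost surely distinct. So the order of the seats is a uniform permutation, independent of
$V_0(x),\dots,V_K(x)$. Put $M_c=\sum_x\Ex V_c(x)$. Then
\begin{equation}\label{eq:M}
  0\le M_0\le\dots\le M_K,\qquad \sum_cM_c=N,\qquad M_c\le\frac N{N-c},
\end{equation}
where the third fact follows from the first two. If $c_I^L(x)=c$, then $q_I(x)=V_c(x)$. In that case $Q_\ell(x)$ equals
$V_{\ell-1}(x)$ if $c\ge\ell$, and $V_\ell(x)$ otherwise. Since $c$ is uniform on $\{0,\dots,K\}$,
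\begin{equation}\label{eq:ids}
\begin{aligned}
  \Ex P_Y(A_{I,\ell})&=1-s_\ell, &\qquad \Ex q_I(A_{I,\ell})&=1-s_\ell+F_\ell,\\
  \Ex Q_\ell(A_{I,\ell})&=(1-s_\ell)M_{\ell-1}, &\qquad \Ex|Q_\ell|&=\bar M_\ell,
\end{aligned}
\end{equation}
where
\[
  F_\ell=\frac1N\sum_{c\ge\ell}(M_c-1)=\frac1N\sum_{c<\ell}(1-M_c)\ge0,\qquad \bar M_\ell=(1-s_\ell)M_{\ell-1}+s_\ell M_\ell .
\]
The first identity holds whatever the data are. So the adversary has no influence on the expected weighted gain at given weights.

\begin{lemma}[The smoothing bias]\label{lem:bias}
Let $B_\ell=s_\ell(1-s_\ell)(M_\ell-M_{\ell-1})+(s_\ell-s^\ast)(\bar M_\ell-1)$. Let $\bar B$ and $\bar F$ be the averages of $B_\ell$ and $F_\ell$ over the
window. Then $\bar B\le\kappa\bar F$.
\end{lemma}

\begin{proof}
The ratio $F_\ell/s_\ell$ is the average of $1-M_c$ over $c<\ell$, so it is nonincreasing in $\ell$. The ratio $F_\ell/(1-s_\ell)$ is the average of
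$M_c-1$ over $c\ge\ell$, so it is nondecreasing. These two descriptions also give
\begin{equation}\label{eq:slopes}
  -\frac{F_\ell}{s_\ell}\;\le\;M_{\ell-1}-1\;\le\;\bar M_\ell-1\;\le\;M_\ell-1\;\le\;\frac{F_\ell}{1-s_\ell}.
\end{equation}

\emph{The second term of $B_\ell$.} If $s^\ast\le\frac12$, then~\eqref{eq:window} gives $0\le s_\ell-s^\ast\le2/W$ and $1-s_\ell\ge\frac14$. By the upper bound
in~\eqref{eq:slopes}, the term is at most $8F_\ell/W$. If $s^\ast>\frac12$, the lower bound in~\eqref{eq:slopes} and $s_\ell\ge\frac14$ give the same.

\emph{The first term.} Let $\ell_1=a+1$ and $\ell_2=a+W$. Since $W\le a\le K-2W$, each of $s_\ell$ and $1-s_\ell$ varies by a factor of
at most $2$ over the window. So the largest value $\varsigma$ of $s_\ell(1-s_\ell)$ there is at most $2s_{\ell_1}$ and at most $2(1-s_{\ell_2})$. The
monotonicity of the two ratios gives $F_{\ell_1},F_{\ell_2}\le2F_\ell$ for every $\ell$ in the window. Telescoping and~\eqref{eq:slopes} now yield
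\[
  \sum_{\ell=\ell_1}^{\ell_2}s_\ell(1-s_\ell)(M_\ell-M_{\ell-1})\;\le\;\varsigma\,(M_{\ell_2}-M_{\ell_1-1})
  \;\le\;\varsigma\Bigl(\frac{F_{\ell_2}}{1-s_{\ell_2}}+\frac{F_{\ell_1}}{s_{\ell_1}}\Bigr)\;\le\;8\bar F .
\]
Altogether $\bar B\le16\bar F/W\le\kappa\bar F$.
\end{proof}

Next we bound the penalty. The mass $M_c$ can be large at positions near the top. But there a subcommittee's count has small
variance, and the two effects cancel.

\begin{lemma}[The average penalty]\label{lem:pen}
For every rank $\ell$, $\Ex q_I(\pen_{I,\ell})\le\frac\xi2(1+\bar M_\ell)$.
\end{lemma}

\begin{proof}
We drop the subscripts $I,\ell$. Fix $j<L$ and put $t=2^{-j}$. Given $c^L(x)=c$, the seats below seat $0$ form a uniform
$c$-subset of $[K]$. So $c^j(x)$ is hypergeometric, and $4^{-j}c^j(x)$ has mean $c/K$ and variance at most
$t^2\frac cK(1-\frac cK)$. Let $e_c$ be the conditional probability that $x\in A^j\triangle A^L$. It does not depend on $x$. The order
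is independent of the values, so
\[
  \Ex q_I(A^j\triangle A^L)\;=\;\frac1N\sum_cM_ce_c .
\]
We split the sum at $\ell$ and write $r=|c-\ell+1|/K$.

\emph{Positions $c\ge\ell$.} Here $r\in\{\frac1K,\frac2K,\dots\}$, and a disagreement requires a deviation of at least $r+t$. Chebyshev's inequality gives
$e_c\le(1-\frac cK)\,t^2/(r+t)^2$. By~\eqref{eq:M}, $M_c(1-\frac cK)\le1$. So these positions contribute at most
$\int_0^\infty t^2(r+t)^{-2}\,dr=t$.

\emph{Positions $c<\ell$.} Here $r\in\{0,\frac1K,\dots\}$, and a disagreement requires an upward deviation of at least $r-t$. Bound $e_c$ by $1$ for $r\le\frac32t$,
and by $t^2/(4(r-t)^2)$ for larger $r$. This bound is nonincreasing and has integral $2t$. Also $M_c\le\bar M_\ell$. So these
positions contribute at most $(\frac1K+2t)\bar M_\ell\le3t\bar M_\ell$.

Thus $\Ex q_I(A^j\triangle A^L)\le3(1+\bar M_\ell)2^{-j}$ for all $j\le L$. By the triangle inequality,
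$\Ex q_I(A^j\triangle A^{j-1})\le9(1+\bar M_\ell)2^{-j}$. Multiply by $\gamma_j$, sum over $j$, and use~\eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
We have $w_0=D(1-s^\ast)$, and $|v|$ is the average of $\bar M_\ell$ over the window. By~\eqref{eq:gain} and~\eqref{eq:ids},
$\Ex\langle w,\hat g\rangle$ is $\lambda D$ times the average over the window of
\[
  (1-s^\ast)(\bar M_\ell-1)+(1-s_\ell)(1-M_{\ell-1})-\kappa F_\ell+(1+\kappa)\,\Ex q_I(\pen_{I,\ell}).
\]
The first two terms add up to $B_\ell$, because $\bar M_\ell-M_{\ell-1}=s_\ell(M_\ell-M_{\ell-1})$. Lemmas~\ref{lem:bias} and~\ref{lem:pen} give
$\Ex\langle w,\hat g\rangle\le\lambda D\,\xi(1+|v|)\le\xi$.
\end{proof}

\section{The scores of a clean sample}\label{sec:scores}

We now show that the penalty pays for overfitting. Each link of the chain gets its own union bound, and the penalty is the sum
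of the variance terms.

\begin{proof}[Proof of Proposition~\ref{prop:scores}]
\emph{Coupling.} For each $i$, couple $X$ with a sample $X^{(i)}\sim q_i^m$, using a maximal coupling in each position. By
Hoeffding's inequality, except with probability $ne^{-2m\xi^2}\le\delta/4$, every $X^{(i)}$ differs from $X$ in at most
$(\TV(p,q_i)+\xi)m$ places. By~\eqref{eq:lip}, it remains to show that $\sigma_i(X^{(i)})\le\xi$ for all $i$, except with probability
$\delta/4$. Write $P_i$ for the empirical distribution of $X^{(i)}$.

\emph{One function.} Let $h:\X\to\{-1,0,1\}$ and $\gamma\in(0,1]$. From $e^y\le1+y+y^2$ on $[-1,1]$ we get
$q_i(e^{-\gamma h})\le\exp(-\gamma q_i(h)+\gamma^2q_i(|h|))$. By Markov's inequality, except with probability $e^{-u}$,
\begin{equation}\label{eq:dev}
  q_i(h)-P_i(h)\;\le\;\gamma\,q_i(|h|)+\frac u{\gamma m}.
\end{equation}

\emph{All links.} Let $h_j=\one[A^j_{i,\ell}]-\one[A^{j-1}_{i,\ell}]$ and $k=4^j\ge4$. For a given $i$, this function is determined by $I_1,\dots,I_k$, by
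the $k$ bits $\one[U_l<U_0]$, and by two integer thresholds in $\{0,\dots,k\}$. So there are at most $(2n)^k(k+1)^2\le(6n)^k$
possibilities. Apply~\eqref{eq:dev} to all of them, with $\gamma=\gamma_j$ and $u=u_j=2\cdot4^j\ln(6n)+\ln(4/\delta)$. Summed over $i$ and $j$, the failure
probability is at most $\frac\delta4\sum_{j\ge1}n(6n)^{-4^j}\le\delta/4$.

\emph{Summing the chain.} Since $A^0_{i,\ell}=\X$, we have $q_i(A_{i,\ell})-P_i(A_{i,\ell})=\sum_j(q_i(h_j)-P_i(h_j))$. Also
$\sum_j\gamma_j|h_j|=\pen_{i,\ell}$. Therefore
\[
  \sigma_i(X^{(i)})\;\le\;\sum_{j=1}^L\frac{u_j}{\gamma_jm}
  \;\le\;\frac{128}{\xi m}\Bigl(2\ln(6n)\sum_{j=1}^L2^{(L+j)/2}+\ln\frac4\delta\sum_{j=1}^L2^{-j/2}\Bigr).
\]
The bracket is at most $7W\ln(6n)+3\ln(4/\delta)$, so the right side is at most $\xi$.
\end{proof}

The size of the class entered only through the number of links. So the argument also handles infinite classes.

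\begin{corollary}[Classes of finite VC dimension]\label{cor:vc}
Let $\Q$ be any class of distributions on a countable domain whose sets $\{q>q'\}$, for $q,q'\in\Q$, have VC dimension at most $d$, where $d\ge1$.
For $0<\epsilon\le\kappa\le1$, there is a learner with $O(\epsilon^{-2}(\kappa^{-1}d\log\frac1\epsilon+\log\frac1\delta))$ samples that achieves
$\TV(p,\mu)\le(2+\kappa)\inf_{q\in\Q}\TV(p,q)+(1+\kappa)\eta+2\epsilon$ against every adaptive adversary, with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Define scores $\sigma_q$ with committees from all of $\Q$. By Theorem~\ref{thm:master}, every finite set of the constraints
$\TV(v,q)\le(1+\kappa)\sigma_q(Y)+13\xi$ is satisfied by some distribution. The set $\{v\ge0:|v|\le1\}$ is compact under pointwise
convergence, and $\TV(\cdot,q)$ is continuous on it by dominated convergence. So some $v$ in this set satisfies all the
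constraints. Output any distribution $\mu\ge v$.

Fix $q\in\Q$ whose distance to $p$ is within $\xi$ of the infimum. It suffices to prove the bound of Proposition~\ref{prop:scores} for
this one candidate. Let $P$ be the empirical distribution of $m$ draws from $q$. We use the relative VC
inequalities~\cite[Theorem~5.1]{BBL05}. For a family with growth function $\Pi$, they say that except with probability $8\Pi(2m)e^{-u}$, every set $A$ in the family
has $|q(A)-P(A)|\le2\sqrt{\max\{q(A),P(A)\}\,u/m}$. This implies $|q(A)-P(A)|\le\gamma q(A)+4u/(\gamma m)$ for $\gamma\in(0,1]$. Apply it to
the sets $\{h_j=1\}$ and $\{h_j=-1\}$. Each is built from $4^j$ Scheff\'e sets or their complements and two thresholds, so Sauer's lemma gives
$\ln\Pi(2m)=O(4^jd\log(m/d))$. We obtain~\eqref{eq:dev} for all links, with $u_j=O(4^jd\log(m/d)+\log\frac1\delta)$. The chain sums as before.
\end{proof}

\section{Lower bounds}\label{sec:lower}

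We first give a general attack on product distributions with one perturbed coordinate. Then we apply it to a three-letter
alphabet and to Gaussians.

\subsection{Hiding one coordinate among many}\label{sec:hide}

Let $\pi$ be a distribution on an alphabet $\Omega$, and let $\phi:\Omega\to(-1,\infty)$ have mean zero under $\pi$. We describe
distributions on $\X=\Omega^n$ by their densities with respect to $\pi^n$, and $\Ex$ without a subscript refers to $x\sim\pi^n$. The candidates are
\[
  q_i(x)=1+\phi(x_i)\qquad(i=1,\dots,n).
\]
Each is at distance $\rho=\frac12\Ex|\phi(x_1)|$ from $\pi^n$. Fix $h\in(0,\frac12]$. Call a letter \emph{neutral} if $|\phi|<h$ there, and
let $\Delta>0$ be the probability of a neutral letter. A \emph{vote} is a function $\tau:\Omega\to\{-1,0,1\}$ such that
$\pi(\tau=1)=\pi(\tau=-1)\ge\frac18$, and $\tau\phi\ge h$ wherever $\tau\ne0$.

\begin{lemma}[The attack]\label{lem:attack}
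There is a constant $k_0$ with the following property. Let $k\ge k_0$, $n\ge k^3$ and $\eta<\frac12$. Suppose that a vote exists and that
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item[(a)] $\rho-h/(8\sqrt k)\le\eta$;
\item[(b)] every distribution is within $\eta+\epsilon$ of fewer than $k/100$ candidates.
\end{enumerate}
Then no learner with $m\le k\ln n/(24h^2\Delta)$ samples is $(\eta,\epsilon,\frac15)$-robust.
\end{lemma}

\begin{proof}
For $S\subseteq[n]$ let $g_S(x)=\sgn\sum_{j\in S}\tau(x_j)$, with $\sgn\,0=0$. For a $k$-set $S$ and $i\in S$ put
\[
  p_S=1+hg_S,\qquad q_{i,S}=q_i+hg_S\,\one[x_i\text{ is neutral}].
\]
The votes are symmetric, so every $g_S$ has mean zero. If $x_i$ is neutral, then $\tau(x_i)=0$ and $g_S=g_{S\setminus\{i\}}$. So both
functions have mean one. They are nonnegative because $h\le\frac12$.

\emph{The distribution $q_{i,S}$ is close to $p_S$.} If $x_i$ is neutral, then $|q_{i,S}-p_S|=|\phi(x_i)|$. Otherwise $|\phi(x_i)|\ge h$, and
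$|q_{i,S}-p_S|=|\phi(x_i)|-hg_S\,\sgn\,\phi(x_i)$. Given a letter $x_i$ with $\tau(x_i)=0$, the mean of $g_S$ is zero. For all other letters $\sgn\,\phi=\tau$. Hence
\[
  \TV(q_{i,S},p_S)\;=\;\rho-\frac h2\,\Ex[\tau(x_i)g_S]\;=\;\rho-\frac h{2k}\,\Ex|Z|,\qquad Z=\sum_{j\in S}\tau(x_j).
\]
Let $\nu=\Ex Z^2\ge k/4\ge1$. Then $\Ex Z^4\le3\nu^2+\nu\le4\nu^2$, and H\"older's inequality gives
$\Ex|Z|\ge\nu^{3/2}/(\Ex Z^4)^{1/2}\ge\sqrt k/4$. By~(a), $\TV(q_{i,S},p_S)\le\eta$.

\emph{A random $q_{i,S}$ looks like $q_i$.} Let $H_i$ be the average of $q_{i,S}^m$ over all $k$-sets $S\ni i$. We use the second moment
method of Ingster~\cite{IS03}. Write $S=J\cup\{i\}$ and $S'=J'\cup\{i\}$ with $|J|=|J'|=k-1$. By independence and symmetry,
\[
  0\;\le\;\Ex[g_Jg_{J'}]\;=\;\Ex\bigl[\Ex[g_J\mid x_{J\cap J'}]^2\bigr]\;\le\;\frac{|J\cap J'|}{k-1}.
\]
For the last step, take the Hoeffding decomposition of $g_J$ into orthogonal components indexed by the nonempty subsets of $J$.
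The norm of a component depends only on the size of its subset. Conditioning keeps the subsets of $J\cap J'$, and these form at most a
fraction $|J\cap J'|/(k-1)$ of the subsets of each size. Since $q_i\ge\frac12$ when $x_i$ is neutral,
\[
  \Ex\frac{q_{i,S}\,q_{i,S'}}{q_i}\;=\;1+h^2\,\Ex\frac{\one[x_i\text{ is neutral}]}{1+\phi(x_i)}\;\Ex[g_Jg_{J'}]
  \;\le\;\exp\Bigl(\frac{2h^2\Delta\,|J\cap J'|}{k-1}\Bigr).
\]
Put $\theta=2mh^2\Delta/(k-1)\le\frac16\ln n$. For independent uniform $J$ and $J'$, the size $|J\cap J'|$ is hypergeometric. Its exponential moments
are at most the corresponding binomial ones~\cite[Theorem~4]{Hoe63}. So
\[
  1+\chi^2(H_i\,\|\,q_i^m)\;\le\;\Ex_{J,J'}\,e^{\theta|J\cap J'|}\;\le\;\Bigl(1+\frac kn\,e^\theta\Bigr)^k\;\le\;\exp(n^{-1/6}).
\]
For large $k_0$ this gives $\TV(H_i,q_i^m)\le\frac1{100}$.

\emph{A planted experiment.} Draw a uniform $k$-set $S$ and a uniform $i\in S$. Draw $m$ independent pairs $(X_t,Y_t)$ from a
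maximal coupling of $q_{i,S}$ and $p_S$, and run the learner on $Y$. Given $S$, the sample $Y$ has law $p_S^m$ and is independent of $i$.
By~(b), the output is within $\eta+\epsilon$ of $q_i$ with probability at most $\frac1{100}$.

The number of positions with $X_t=Y_t$ stochastically dominates a binomial variable with parameters $m$ and $1-\eta$. A binomial variable
whose success probability exceeds $1/m$ is at least its mean with probability at least $\frac14$~\cite{GM14}. So $X$ and $Y$ differ in at most
$\eta m$ places with probability at least $\frac14$. For $m=1$ this is immediate.

\emph{The adversary.} Given $i$ and a clean sample $X\sim q_i^m$, the adversary draws $(S,Y)$ from their conditional law given
$(i,X)$ in the planted experiment. It hands over $Y$ if this takes at most $\eta m$ changes. Otherwise, or if the conditional law is undefined, it hands over $X$. In the
planted experiment $X$ has law $H_i$ given $i$. So for uniform $i$, the laws of $(i,X,Y)$ in the two experiments are within $\frac1{100}$. The learner
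therefore fails with probability at least $\frac14-\frac2{100}>\frac15$.
\end{proof}

\subsection{Three letters}\label{sec:three}

The attack works for more samples when neutral letters are rare. But condition~(b) needs enough of them to hold the pointwise
median in place. We balance the two.

\begin{proposition}[The cube-root lower bound]\label{prop:three}
There are constants $c,C_1>0$ such that, if $C_1\epsilon\le\eta\le\frac18$ and $n\ge(\eta/\epsilon)^6$, some class of $n$ product
distributions on $\{-1,0,1\}^n$ has no $(\eta,\epsilon,\frac15)$-robust learner with $m\le c\,\eta\,\epsilon^{-3}\ln n$ samples.
\end{proposition}

\begin{proof}
Put
\[
  k=\Bigl\lfloor\Bigl(\frac\eta{8\epsilon}\Bigr)^2\Bigr\rfloor,\qquad \Delta=\frac{200\,\eta}{k\epsilon},\qquad h=\frac{2(\eta+2\epsilon)}{1-\Delta}.
\]
For large $C_1$ we have $k\ge k_0$, $\Delta\le\frac14$ and $2\eta\le h\le4\eta\le\frac12$. Also $n\ge k^3$. Let $\pi(0)=\Delta$ and $\pi(\pm1)=(1-\Delta)/2$.
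Take $\phi(y)=hy$ and $\tau(y)=y$. Then $0$ is the only neutral letter, and $\rho=\eta+2\epsilon$. Condition~(a) holds because
$h/(8\sqrt k)\ge2\epsilon$.

For~(b), take any $t$ candidates, say the first $t$, and any distribution $v$. Write $v=1+hy(x)$, so that
$\TV(v,q_j)=\frac h2\Ex|x_j-y(x)|$. The function $y\mapsto\sum_{j\le t}|x_j-y|$ has a minimizer in $\{-1,0,1\}$. So it is at least
\[
  \sum_{j\le t}|x_j|-(Z^+)_+-(Z^-)_+,\qquad Z^\pm=\sum_{j\le t}\bigl(\pm x_j-\one[x_j=0]\bigr).
\]
Each $Z^\pm$ has mean $-t\Delta$ and variance at most $t$. The inequality $(z-b)_+\le z^2/(4b)$ for $b>0$ gives
$\Ex(Z^\pm)_+\le1/(4\Delta)$. Hence
\[
  \frac1t\sum_{j\le t}\TV(v,q_j)\;\ge\;\rho-\frac h{4t\Delta}.
\]
For $t\ge k/100$ this is at least $\rho-\epsilon/2>\eta+\epsilon$, which proves~(b). Finally $\Delta=\Theta(\epsilon/\eta)$, so
$k/(h^2\Delta)=\Theta(\eta/\epsilon^3)$. Apply Lemma~\ref{lem:attack}.
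\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For the upper bound, use Theorem~\ref{thm:upper} with accuracy $\epsilon/2$ and $\kappa=\min\{1,\epsilon/(2\eta)\}$.

\emph{The terms with $\log n$.} If $\eta\ge C_1\epsilon$, Proposition~\ref{prop:three} gives both of them. Otherwise a robust learner has error
at most $(C_1+1)\epsilon$ on clean samples. This needs $\Omega(\epsilon^{-2}\log n)$ samples in the worst case, by the standard packing bound
(see~\cite[\S1.1]{KST26}), and here $\eta/\epsilon^3=O(\epsilon^{-2})$.

\emph{The term with $\log(1/\delta)$.} Take the Bernoulli laws with means $\frac12\pm(\eta+2\epsilon)$. No output is within $\eta+\epsilon$ of both. So on
a uniformly random string, the learner fails with probability at least $\frac12$ for one of them, say the one with the larger mean. Put
$\eta'=(\eta-m^{-1/2})_+$. The adversary turns each $1$ into a $0$ independently with probability $\eta'/(\frac12+\eta')$, and undoes all changes if
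there are more than $\eta m$. Suppose the clean bits have mean $\frac12+\eta'$. Then the modified string is uniform, and by Hoeffding's inequality the changes are undone with
probability at most $e^{-2}$. So the failure event has probability at least $\frac13$. When the clean bits have mean $\frac12+\eta+2\epsilon$, the same
event has probability at most $\delta$. The KL divergence between the two clean samples is $O(1+m\epsilon^2)$. By data processing, it is at
least $\frac13\ln\frac1\delta-\ln2$. For small $c_0$ this gives $m=\Omega(\epsilon^{-2}\log\frac1\delta)$.
\end{proof}

\paragraph{Fixed families of tests.} For a family $\F$ of functions $\X\to[0,1]$, let $d_\F(r,q)=\sup_{f\in\F}|r(f)-q(f)|$. Call $\F$
\emph{$\epsilon$-complete} for $\Q$ if for every distribution $r$ there is a distribution $\mu$ with $\TV(\mu,q_i)\le d_\F(r,q_i)+\epsilon$ for all $i$.
The static method of~\cite{BKM19} obtains~\eqref{eq:dom} from uniform convergence over such a family.

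\begin{corollary}[The limit of the static method]\label{cor:static}
For small $\epsilon$ and $n\ge\epsilon^{-6}$ there is a class of $n$ distributions with the following property. If $\F$ is $\epsilon$-complete, and for
every $i$ a sample $X\sim q_i^m$ has $d_\F(P_X,q_i)\le\epsilon$ with probability at least $\frac45$, then $m=\Omega(\epsilon^{-3}\log n)$.
\end{corollary}

\begin{proof}
Corruption gives $d_\F(P_Y,P_X)\le\eta$. So completeness, applied to $r=P_Y$, defines a $(\frac18,2\epsilon,\frac15)$-robust learner. Take the class from
Proposition~\ref{prop:three}.
\end{proof}

\subsection{Gaussians}\label{sec:gauss}

\begin{proposition}[A gap for Gaussian means]\label{prop:gauss}
Let $\eta=\frac1{10}$, let $\epsilon$ be small enough, and let $n\ge\epsilon^{-4}$. For some $a\in[\frac14,\frac13]$, every $(\eta,\epsilon,\frac15)$-robust learner
for the class $\{\mathcal N(ae_i,\mathrm{Id}):i\in[n]\}$ on $\R^n$ needs $\Omega(\epsilon^{-5/2}\log n)$ samples.
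\end{proposition}

\begin{proof}
Here $\pi=\mathcal N(0,1)$ and $\phi(y)=e^{ay-a^2/2}-1$. The distance $\rho$ is below $0.1$ at $a=\frac14$ and above $0.13$ at $a=\frac13$. Choose $a$
with $\rho=\eta+2\epsilon$. For small $h$, the function $\tau(y)=\one[|y|>1]\,\sgn\,y$ is a vote. On $[-\frac12,\frac12]$ the law of $\phi$ has a density
between two positive constants. So $\Delta=O(h)$, and $G(z)=\pi(\phi>z)$ satisfies $|G(z)-G(0)|\ge c\min\{|z|,1\}$ for a constant $c>0$.

Take the first $t$ candidates and a distribution $v$. Let $1+y(x)$ be the density of its absolutely continuous part. Then $\Ex y\le0$ and
$\TV(v,q_j)=\Ex(\phi(x_j)-y(x))_+$. Let $\hat G(z)$ be the fraction of $j\le t$ with $\phi(x_j)>z$. For every $y\ge-1$,
\[
  \frac1t\sum_{j\le t}\bigl(\phi(x_j)-y\bigr)_++G(0)\,y\;=\;\frac1t\sum_{j\le t}\phi(x_j)_+-\int_0^y\bigl(\hat G(z)-G(0)\bigr)\,dz .
\]
The last integral is at most $\int_0^\infty(\hat G(z)-G(0))_+\,dz+\int_{-1}^0(G(0)-\hat G(z))_+\,dz$. For $|z|\le1$, Hoeffding's inequality bounds the
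mean of the integrand by $t^{-1/2}e^{-2c^2tz^2}$. For $z>1$ the mean is at most $\mathrm{Var}\,\hat G(z)/(4c)\le G(z)/(4ct)$. Both bounds integrate to $O(1/t)$. So
$\frac1t\sum_{j\le t}\TV(v,q_j)\ge\rho-C_2/t$ for a constant $C_2$.

Condition~(b) of Lemma~\ref{lem:attack} now holds with $k=\lceil200C_2/\epsilon\rceil$, and~(a) holds with $h=16\epsilon\sqrt k=\Theta(\sqrt\epsilon)$. Then
$k/(h^2\Delta)=\Omega(\epsilon^{-5/2})$.
\end{proof}

\subsection{Other distances}\label{sec:wass}

Let $\X$ be a finite metric space of diameter $1$, and measure error by the Wasserstein distance $W_1$. An oblivious adversary now moves
$p$ by at most $\eta$ in $W_1$. An adaptive one moves the sample points by an average distance of at most $\eta$. The
Kantorovich potentials are bounded subgradients of $W_1(\cdot,q_i)$. So the ideal algorithm of~\cite[\S2.2]{KST26}, with best responses
taken over distributions, has error $\eta+\epsilon$ against the oblivious adversary when $p\in\Q$, with $O(\log(n/\delta)/\epsilon^2)$ samples.

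\begin{proposition}[An exponential gap for $W_1$]\label{prop:wass}
Let $b\ge2$ divide $n$, let $1\le m\le n/(12b^2\ln(eb))$, and let $\eta=\frac12$. There are a finite metric space and $n$ distributions on it
such that, against an adaptive adversary, every learner has expected error at least $(2-4/b)\eta$ for some $p\in\Q$.
\end{proposition}

\begin{proof}
For each $m$-subset $B$ of $[bm]$, pick an independent random partition $\Pi_B$ of $[n]$ into $b$ equal parts. Two parts from different
partitions share more than $2n/b^2$ elements with probability at most $e^{-n/(3b^2)}$. There are fewer than $(eb)^{4m}$ pairs of parts, so
we can fix partitions for which this never happens.

The space has \emph{leaves} $(j,c)\in[n]\times[bm]$ and \emph{hubs} $(B,S,c)$ with $S\in\Pi_B$ and $c\in B$. The hub $(B,S,c)$ is at distance $\frac12$
from each leaf $(j,c)$ with $j\in S$. All other pairs of distinct points are at distance $1$. Let $q_j$ be uniform on the leaves $(j,\cdot)$.

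Let $i$ be uniform, with clean sample $(i,c_1),\dots,(i,c_m)$. The adversary takes the lexicographically first $B$ that contains all $c_t$,
and the part $S\in\Pi_B$ that contains $i$. It moves $(i,c_t)$ to $(B,S,c_t)$. Given the result, $i$ is uniform on $S$.

Let $\mu$ be the output. We bound the saving $1-W_1(\mu,q_i)$, averaged over $i\in S$. The hubs $(B,S,\cdot)$ are close only to leaves of total $q_i$-mass
$1/b$, so they save at most $1/(2b)$. Any other hub saves at most $\frac12$ per unit of mass, and only for a fraction at most $2/b$ of the $i\in S$. A leaf
saves at most $1$ per unit of mass, and only for a fraction at most $b/n\le1/b$. So the average saving is below $2/b$.
\end{proof}

\section{Sample and oracle complexity}\label{sec:cost}

A proposal makes one call to (S) and $K-1$ calls to (C), and a round makes at most $W$ proposals in expectation. At the end of
the race, the gains take at most $n$ calls to (S) and $2nK$ calls to (C). So a round makes $O(n+\kappa^{-1})$ calls to (S) and
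$O(n\kappa^{-2}+\kappa^{-3})$ calls to (C) in expectation. Multiplying by $T=O(\epsilon^{-2}\log\frac n\delta)$ gives the bound in Theorem~\ref{thm:upper}. With an
alias table for the weights, the number of arithmetic operations has the same order. A draw from the output takes
$O(\kappa^{-3}\log\frac1\epsilon)$ oracle calls in expectation and does not use the data. Table~\ref{tab:cost} compares the sample sizes.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Learner & $(\alpha,\beta)$ & Adversary & Order of the sample size\\
\midrule
Minimum distance~\cite{Yat85,DL01} & $(3,2)$ & adaptive & $\epsilon^{-2}\log\frac n\delta$\\
Static method~\cite{BKM19} & $(2,1)$ & adaptive & $\epsilon^{-2}(n+\log\frac1\delta)$\\
Fresh samples~\cite{KST26,AACSSZ26} & $(2,1)$ & oblivious & $\epsilon^{-2}\log\frac n\delta$\\
Theorem~\ref{thm:upper} & $(2+\kappa,1+\kappa)$ & adaptive & $\epsilon^{-2}(\kappa^{-1}\log n+\log\frac1\delta)$\\
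Theorem~\ref{thm:upper} with $\kappa=\Theta(\epsilon)$ & $(2,1)$ & adaptive & $\epsilon^{-3}\log n+\epsilon^{-2}\log\frac1\delta$\\
\bottomrule
\end{tabular}
\caption{Sample sizes that achieve~\eqref{eq:hs} for every $\eta$. By Theorem~\ref{thm:tight}, the last two rows are optimal for large $n$ and small $\epsilon,\delta$.}
\label{tab:cost}
\end{table}

\section{AI Use Disclosure}
The proofs and the text of this paper were produced by an AI system (Claude).

\end{document}
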